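# On the Smoothed Oracle Complexity of Nonsmooth Reverse Convex Programs with Separated Nonconvex Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems over a compact convex set in which the objective and each inequality constraint is a convex function of $(x,y)\in R^p\times R^q$ plus a concave Lipschitz function of $x$. Let $L$ be the sum of the Lipschitz constants, and subtract from all these functions one random affine function of $x$, of size $\sigma$. A branch and bound method then solves the perturbed problem globally, with tolerance $\varepsilon$ on the objective and constraints, using on average $C^p(1+L/\sigma)^{p/2}$ convex programs for each halving of $\varepsilon$. No differentiability, growth condition or constraint qualification is needed. Under the usual volume and variation bounds for the convex data, the expected number of first order oracle calls is of order $(p+q)\log(p+q+1)\log(1/\varepsilon)$, the other parameters being fixed. This is almost the order for convex programming. For deterministic methods, the Euclidean norm, and small $\sigma/L$ and $\varepsilon$, both bounds are optimal up to a factor $C^p$ and, for the second, a logarithm independent of $\varepsilon$. Arithmetic operations are not counted.

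**Key words.** Global optimization, separated nonconvex variables, reverse convex programming, branch and bound, outer approximation, smoothed analysis, Macbeath regions.

## Introduction

The purpose of decomposition in global optimization is to solve a large problem with few nonconvex variables at a cost close to that of a convex problem. For this purpose Tuy [18] combined branching on the nonconvex variables with outer approximation of the convex part. His analysis concerns convergence and gives no estimate of the cost. We show that the purpose can be achieved on average after a slight perturbation of the data, even with nonsmooth nonconvex constraints.

Fix a norm on $R^p$ with unit ball $B$ and dual unit ball $B^\circ$. Write $z=(x,y)$ and $n=p+q$, where $p\ge1$, $q\ge0$. For an affine function $a(x)=\langle c,x\rangle+b$ consider

$$\min\{\Phi_0(z): z\in\Omega,\ \Phi_i(z)\le0\ (i=1,\dots,m)\},\qquad \Phi_i(z)=F_i(x,y)+f_i(x)-a(x).\tag{$P_a$}$$

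Here $\Omega\subset DB\times R^q$ is compact and convex, the $F_i:R^n\to R$ are convex, and the $f_i:R^p\to R$ are concave, with Lipschitz constants of sum at most $L$. The positive numbers $L,D$ are known. The reverse convex programs of [18] have this form, and so do d.c. programs with d.c. inequality constraints.

Let $v(a)\in(-\infty,+\infty]$ be the optimal value. An *$\varepsilon$-solution* is a point $z\in\Omega$ with $\Phi_0(z)\le v(a)+\varepsilon$ and $\Phi_i(z)\le\varepsilon$ for $i\ge1$. To *solve* $(P_a)$ means to return an $\varepsilon$-solution or to declare correctly that it is infeasible. An algorithm must do this for every $a$. Following the smoothed analysis of Spielman and Teng [17], we average its cost over $a$, uniformly distributed in

$$\mathcal A_\sigma=\{a: c\in\sigma B^\circ,\ |b|\le\sigma D\}.$$

Independent Gaussian perturbations of the $m+1$ functions are treated in a remark.

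Exact solution is NP-hard already for $p=1$ [13], and worst case guarantees for approximate solution grow like a power of $1/\varepsilon$, typically $\varepsilon^{-p/2}$ ([19]; see [3], [14] for recent results). Analyses of the cluster problem [4], [7] give better estimates, under conditions on the order of the bounds and on the growth of the functions near a minimizer. Kelner and Nikolova [8] obtained a polynomial smoothed bound for low rank quasiconcave minimization over a class of polytopes, with a different perturbation. They count vertices of projections, which does not apply to nonconvex constraints.

In Part I we give a method which solves on average

$$C^p(1+L/\sigma)^{p/2}\log(2+\sigma D/\varepsilon)$$

convex programs. Its cells are slices of Macbeath regions [11], which become thin across the kinks of the $f_i$. Hierarchies of such regions, and their enumeration by the volume product inequality, come from Arya, da Fonseca and Mount [1], [2], who approximate one convex body. With nonconvex constraints we must deal instead with an increasing family of convex functions, obtained by ordering the perturbations by their optimal values. The main step is an integral inequality for such families. Its proof uses the logarithmic Laplace transform in the manner of Klartag [9].

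In Part II we treat the convex programs by outer approximation, each cell inheriting an enclosure from its father. The expected number of oracle calls is then also proportional to $\log(1/\varepsilon)$. We finish with lower bounds.

Throughout, $|S|$ is the volume of $S$, and $C$ is an absolute constant which may change from line to line. Expectations are bounded through measurable majorants, so the choices made by the algorithm need not be measurable.

## I. The Number of Convex Programs

### I.1. A BRANCH AND BOUND METHOD

DEFINITION. For a convex function $G:R^p\to R$ and $\eta>0$, let

$$K_G(x,\eta)=\{w: G(x+w)+G(x-w)-2G(x)\le\eta\}.$$

The second difference is nonnegative, convex and even in $w$, and vanishes at $0$. Hence $K_G(x,\eta)$ is a closed convex symmetric neighbourhood of $0$, and

$$\tfrac12K_G(x,2\eta)\subset K_G(x,\eta)\subset K_G(x,2\eta).$$

Adding a convex function to $G$ can only shrink this set. If an affine function $\ell$ supports $G$ at $x$, then $0\le G-\ell\le\eta$ on $x+K_G(x,\eta)$. We omit $\eta$ when it is fixed.

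LEMMA 1. *If $x'\in x+\lambda K_G(x)$ and $0\le\lambda<1$, then*

$$\frac{1-\lambda}{1+\lambda}K_G(x)\subset K_G(x')\subset(1+2\lambda)K_G(x).$$

*Proof.* We may assume $x=0$ and $G\ge G(0)=0$. Let $x'=\lambda u$ with $u\in K_G(0)$. For $w\in K_G(0)$,

$$\sum_\pm G(x'\pm(1-\lambda)w)\le2\lambda G(u)+(1-\lambda)\eta\le(1+\lambda)\eta.$$

Dividing the increment by $1+\lambda$ gives the first inclusion. For $w\in K_G(x')$,

$$\sum_\pm G\Big(\frac{\pm w}{1+\lambda}\Big)\le\frac{\eta+2G(x')+2\lambda G(-u)}{1+\lambda}\le\frac{1+2\lambda}{1+\lambda}\,\eta,$$

which gives the second in the same way. □

From now on

$$h(x)=L\|x\|-\sum_{i=0}^mf_i(x),\qquad K=K_h.$$

The function $h$ is convex and $2L$-Lipschitz, and the sets $K(x,\eta)$ are bounded. Choose $\eta_0\ge12LD$ and put $\eta_k=2^{-k}\eta_0$.

A *cell of level $k$* is a set $M=x_M+\frac13A_M$, where $A_M$ is a symmetric convex body with

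$$A_M\subset K(x_M,\eta_k)\subset2A_M.\tag{1}$$

Its *enlargement* is $M^+=x_M+\frac25A_M$. Taking $x_M=0$ and $A_M=(\eta_0/4L)B$ gives a cell $M_0\supset DB$ of level $0$.

*Branching.* A *$(\lambda,\delta)$-net for $A$* is a maximal subset of $\lambda A$ whose pairwise differences lie outside $\delta A$. It has at most $(1+2\lambda/\delta)^p$ points, and the translates of $\delta A$ by these points cover $\lambda A$.

Given a family $\mathcal R$ of cells of level $k-1$, we build its *refinement* $\mathcal P$, initially empty. For each $M\in\mathcal R$ and each $e$ in a $(\frac13,\frac1{64})$-net for $A_M$, examine the candidate $x'=x_M+e$. Skip it if $x'\in x_N+\frac16A_N$ for some $N$ already in $\mathcal P$. Otherwise, by evaluating $h$, find the points of a $(4,\frac1{16})$-net for $A_M$ that lie in $K(x',\eta_k)$. Let $A'$ be their symmetric convex hull, and add $x'+\frac13A'$ to $\mathcal P$ as a *son* of $M$.

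Call a set *$\eta$-separated* if any two of its points can be named $x,x'$ so that $x'-x\notin\frac1{12}K(x,\eta)$.

LEMMA 2. *The refinement consists of at most $44^p\,\#\mathcal R$ cells of level $k$. They cover the cells of $\mathcal R$, and their centres are $\eta_k$-separated. A son $N$ of $M$ satisfies*

$$\tfrac14A_M\subset K(x_N,\eta_k)\subset4A_M.\tag{2}$$

*Proof.* Lemma 1 with $\lambda=\frac13$ gives (2), with any candidate $x'$ in place of $x_N$. Write $K'=K(x',\eta_k)$. For $w\in K'$, some point of the second net differs from $\frac34w$ by an element of $\frac1{16}A_M\subset\frac14K'$, and therefore lies in $K'$. Thus $\frac34K'\subset A'+\frac14K'$. Comparing support functions gives $K'\subset2A'$, which proves (1).

Every candidate $x'$ lies in $x_N+\frac16A_N$ for some $N\in\mathcal P$. By Lemma 1,

$$\tfrac1{64}A_M\subset\tfrac1{16}K'\subset\tfrac1{12}K(x_N,\eta_k)\subset\tfrac16A_N,$$

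so $x'+\frac1{64}A_M\subset N$. This proves the covering property. Separation follows from the skipping rule and (1), and the count from the size of the first net. □

*Bounding.* Let $N$ have level $k$ and let $\eta=\eta_k$. Take affine functions $\ell_i^N\ge f_i$ that agree with $f_i$ at $x_N$, and put $\Psi_i^N=F_i+\ell_i^N-a$. These functions are convex, and

$$\Phi_i\le\Psi_i^N\le\Phi_i+\eta\quad\text{for }x\in x_N+K(x_N,\eta).\tag{3}$$

For $s=\pm1$ consider the convex program

$$\min\{\Psi_0^N(z): z\in\Omega,\ x\in N,\ \Psi_i^N(z)\le s\eta\ (i\ge1)\}.\tag{CP$(N,s)$}$$

To *estimate* it with cutoff $\tau$ means to find $\mu\le\tau$ such that:

(E1) every feasible point of CP$(N,s)$ has $\Psi_0^N\ge\mu-\eta$;

(E2) if $\mu<\tau$, we know a *witness* $z\in\Omega$ with $x\in N^+$, $\Psi_0^N(z)=\mu$ and $\Psi_i^N(z)\le(s+1)\eta$ for $i\ge1$.

An exact solution provides such an estimate.

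ALGORITHM 1

*Initialization.* Set $\mathcal R_0=\{M_0\}$ and choose $t_0\ge\max_\Omega\Phi_0$, for example $t_0=+\infty$.

*Iteration* $k=1,2,\dots$

(1) Form the refinement $\mathcal P_k$ of $\mathcal R_{k-1}$.

(2) For each $N\in\mathcal P_k$, estimate CP$(N,-1)$ and CP$(N,1)$ with cutoff $\tau_k=t_{k-1}+3\eta_k$, obtaining $\mu^-(N)$ and $\mu^+(N)$.

(3) Let $t_k$ be the least of $t_{k-1}$ and the $\mu^-(N)$.

(4) Let $\mathcal R_k$ consist of the $N$ with $\mu^+(N)<\tau_k$ and $\mu^+(N)\le t_k+2\eta_k$. For these, denote the witness of $\mu^+(N)$ by $z_N$.

(5) If $\mathcal R_k=\emptyset$, stop and declare $(P_a)$ infeasible. Otherwise, if $2\eta_k\le\varepsilon$, stop and return the $z_N$ with least $\mu^+(N)$.

LEMMA 3. *Algorithm 1 solves $(P_a)$. For every $k\ge1$ that it reaches, $t_k\le v(a-2\eta_k)$.*

*Proof.* Witnesses of $\mu^-$ are feasible by (3). Hence $v(a)\le t_k$ whenever $(P_a)$ is feasible.

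We claim that every feasible $z$ with $\Phi_0(z)\le t_k$ has $x$ in a cell of $\mathcal R_k$. This holds for $k=0$. By induction and Lemma 2, $x$ lies in some $N\in\mathcal P_k$. By (3), $z$ is feasible for CP$(N,1)$ and $\mu^+(N)\le\Phi_0(z)+2\eta_k$, so $N\in\mathcal R_k$. Applying this to an optimal point, if there is one, justifies Step (5).

Let $z$ be optimal for $(P_{a-2\eta_k})$. Then $\Phi_i(z)\le-2\eta_k$ for $i\ge1$, and $\Phi_0(z)=v(a-2\eta_k)-2\eta_k$. If $\Phi_0(z)>t_{k-1}$, the last assertion is clear. Otherwise $z$ is feasible for CP$(N,-1)$ for some $N\in\mathcal P_k$, and $t_k\le\mu^-(N)\le\Phi_0(z)+2\eta_k$. □

### I.2. AN INTEGRAL INEQUALITY

Let $\partial_\eta G(x)=\{u: G(x')\ge G(x)-\eta+\langle u,x'-x\rangle\ \forall x'\}$.

LEMMA 4. *If $K_G(x,\eta)$ is bounded, then $|K_G(x,\eta)|^{-1}\le(2p/\eta)^p\,|\partial_\eta G(x)|$.*

*Proof.* Assume $x=0$ and $G\ge G(0)=0$. The support function of $E=\partial_\eta G(0)$ is $s(w)=\inf_{t>0}(G(tw)+\eta)/t$ ([15], Section 23). If $s(w)+s(-w)<\eta$, there are $t,t'>0$ with

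$$\frac{G(tw)+\eta}{t}+\frac{G(-t'w)+\eta}{t'}<\eta.$$

Then $t,t'>1$, so $G(w)+G(-w)<\eta$. Therefore $\eta(E-E)^\circ\subset K_G(0,\eta)$, and $E$ has interior points. Now use $|S||S^\circ|\ge\pi^p/p!$ for symmetric convex bodies $S$ [10], and $|E-E|\le4^p|E|$ [16]. □

LEMMA 5. *Let $G_0\le\dots\le G_J\le G_0+H$ be convex $\Lambda$-Lipschitz functions on $R^p$, with $H$ a constant, and let $\alpha>0$. For $r\ge G_0(x)$, take the largest $j$ with $G_j(x)\le r$ and put*

$$\Gamma(x,r)=\{u: r-\alpha+\langle u,x'-x\rangle\le G_j(x')\ \forall x'\}.$$

*For $r<G_0(x)$ put $\Gamma(x,r)=\emptyset$. Then*

$$\iint|\Gamma(x,r)|^2\,dr\,dx\le(2\pi e^3\alpha/p)^p\,(H+\alpha)\,|\Lambda B^\circ|.$$

*Proof.* The conjugates $G_j^*$ have a common convex domain $U\subset\Lambda B^\circ$, which contains every $\Gamma(x,r)$. We may thus assume that $U$ has interior points. Put $\beta=\alpha/p$ and

$$Z_j(x)=\int_U\exp\big((\langle u,x\rangle-G_j^*(u))/\beta\big)\,du.$$

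Set $G_{J+1}=+\infty$. When $G_j(x)\le r<G_{j+1}(x)$, every $u\in\Gamma(x,r)$ satisfies $\langle u,x\rangle-G_j^*(u)\ge r-\alpha$. Hence $|\Gamma(x,r)|\le e^pe^{-r/\beta}Z_j(x)$. Integration in $r$ and summation by parts give

$$\int|\Gamma(x,r)|^2dr\le\frac{\beta e^{2p}}2\Big[Z_0^2e^{-2G_0/\beta}+\sum_{j=1}^J(Z_j^2-Z_{j-1}^2)e^{-2G_j/\beta}\Big].\tag{4}$$

Define $Z_s$ for real $s\in[0,J]$ by linear interpolation of the integrands, and let $\varphi_s=\beta\log Z_s$. This function is nondecreasing in $s$, and $\varphi_J\le\varphi_0+H$.

For $s\le j$, the integrand of $Z_s(x)$ divided by $Z_s(x)$ is a probability density bounded by $e^{G_j(x)/\beta}/Z_s(x)$. Its entropy is thus at least $\log Z_s(x)-G_j(x)/\beta$. Its covariance matrix is $\beta\nabla^2\varphi_s(x)$. Since the Gaussian has the largest entropy for a given covariance,

$$Z_s^2e^{-2G_j/\beta}\le(2\pi e\beta)^p\det\nabla^2\varphi_s.$$

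As $\partial_s(Z_s^2)=(2/\beta)Z_s^2\,\partial_s\varphi_s\ge0$, the right side of (4) is at most

$$(2\pi e^3\beta)^p\Big[\frac\beta2\det\nabla^2\varphi_0+\int_0^J\partial_s\varphi_s\,\det\nabla^2\varphi_s\,ds\Big].\tag{5}$$

The Hessian of $\varphi_s$ is positive definite, its gradient is the mean of a density on $U$, and $\varphi_s-\langle u,\cdot\rangle$ is coercive for $u\in\operatorname{int}U$. So $\nabla\varphi_s$ is a diffeomorphism of $R^p$ onto $\operatorname{int}U$. For nonintegral $s$ and $u=\nabla\varphi_s(x)$, we have $\partial_s\varphi_s^*(u)=-\partial_s\varphi_s(x)$. By this change of variables and Tonelli's theorem, the integral in $x$ of the bracket in (5) equals

$$\frac\beta2|U|+\int_{\operatorname{int}U}(\varphi_0^*-\varphi_J^*)\,du\le(\alpha+H)|U|.\qquad\square$$

For $S\subset R^p$, let $\nu_\eta(S)$ be the supremum of the cardinalities of finite $\eta$-separated sets $X$ such that $x+\frac25K(x,\eta)$ meets $S$ for every $x\in X$.

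LEMMA 6. *Let $\psi_0\le\dots\le\psi_J\le\psi_0+H$ be convex and $\sigma$-Lipschitz. Let $\mathcal A\subset\mathcal A_\sigma$ be measurable, and assign measurably to each $a\in\mathcal A$ one of these functions, $\psi_a$, with $\psi_a\ge a$. Then*

$$E\big[1_{\mathcal A}(a)\,\nu_\eta(\{\psi_a\le a+6\eta\})\big]\le C^p\,\frac{H+\eta}{\sigma D}\,(1+L/\sigma)^{p/2}.$$

*Proof.* Fix $a$, put $G=\psi_a+h$, and take $X$ as in the definition of $\nu_\eta$.

If $\xi\in x+\frac12K(x)$, Lemma 1 gives $\frac13K(x)\subset K(\xi)\subset2K(x)$. So the points $x\in X$ with this property lie in $\xi+\frac32K(\xi)$, and their differences lie outside $\frac1{24}K(\xi)$. There are at most $73^p$ of them.

For $x\in X$ choose $x'\in x+\frac25K(x)$ with $(\psi_a-a)(x')\le6\eta$, and let $Q_x=x'+\frac1{18}K_G(x')$. By Lemma 1, $Q_x\subset x+\frac12K(x)$, and $|K_G(\xi)|\le20^p|Q_x|$ for $\xi\in Q_x$. The convex function $\psi_a-a$ is nonnegative, hence at most $13\eta$ on $x'+K_G(x')$, and at most $7\eta$ on $Q_x$. Summing $1\le20^p\int_{Q_x}|K_G(\xi)|^{-1}d\xi$ over $X$ and using Lemma 4, we get

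$$\#X\le(Cp/\eta)^p\int_{\{\psi_a\le a+7\eta\}}|\partial_\eta(\psi_a+h)(\xi)|\,d\xi.\tag{6}$$

Let $\Gamma,\Gamma'$ be the sets of Lemma 5 for the families $(\psi_j)$ and $(\psi_j+h)$, with $\alpha=8\eta$. For $\xi$ in the domain of (6), put $r=a(\xi)+7\eta$. Then $r-7\eta\le\psi_a(\xi)\le r$, so the function $\psi_j$ that defines $\Gamma(\xi,r)$ majorizes $\psi_a$. Consequently

$$c\in\Gamma(\xi,r),\qquad\partial_\eta(\psi_a+h)(\xi)\subset\Gamma'(\xi,r+h(\xi)).$$

For fixed $\xi$, the map $(c,b)\mapsto(c,r)$ preserves volume. The integral over $\mathcal A$ of the right side of (6) is therefore at most

$$(Cp/\eta)^p\iint|\Gamma(\xi,r)|\,|\Gamma'(\xi,r+h(\xi))|\,dr\,d\xi.$$

By the Cauchy–Schwarz inequality and Lemma 5, this is at most

$$C^p(H+\eta)\,|\sigma B^\circ|^{1/2}\,|(\sigma+2L)B^\circ|^{1/2}.$$

Divide by $|\mathcal A_\sigma|=2\sigma D|\sigma B^\circ|$. □

### I.3. COMPLEXITY

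The following observation takes the place of optimality conditions.

LEMMA 7. *Let $\theta\in(-\infty,+\infty]$. Suppose that $z\in\Omega$ satisfies $\Phi_0(z)\le\theta+2\eta$ and $\Phi_i(z)\le2\eta$ $(i\ge1)$ in $(P_a)$. Then $a'(x)\le a(x)+2\eta$ for every affine $a'$ with $v(a')\ge\theta$.*

*Proof.* Otherwise $z$ is feasible for $(P_{a'})$ with objective value less than $\theta$. □

THEOREM 1. *At every iteration of Algorithm 1,*

$$E\,\#\mathcal R_k\le C^p\Big(1+\frac{LD}{\max\{\sigma D,\eta_k\}}\Big)^{p/2}.\tag{7}$$

*With $\eta_0=12LD$ and exact solution of the programs* CP$(N,s)$*, the expected number of convex programs and of points at which the $f_i$ are evaluated is at most*

$$C^p(1+L/\sigma)^{p/2}\log(2+\sigma D/\varepsilon).$$

*Proof.* Let $\eta=\eta_k$. The enlargement of each cell of $\mathcal R_k$ meets $DB$, so $\#\mathcal R_k\le\nu_\eta(DB)$. Apply Lemma 6 with $\eta/D$ in place of $\sigma$ and the single function $\psi(x)=\eta\|x\|/D+\eta$. Since $\psi\le a+4\eta$ on $DB$ for every $a\in\mathcal A_{\eta/D}$, we obtain $\nu_\eta(DB)\le C^p(1+LD/\eta)^{p/2}$. This proves (7) for $\eta\ge\sigma D$.

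Suppose $\eta<\sigma D$. Partition $\mathcal A_\sigma$ into finitely many pieces, so that functions in one piece differ by at most $\eta$ on $DB$. Let $\mathcal S(a)$ be the union of the pieces containing some $a'$ with $v(a'-2\eta)\ge v(a-2\eta)$, and put

$$\psi_a(x)=\max\Big\{\sigma\|x\|-3\sigma D,\ \sup_{a''\in\mathcal S(a)}a''(x)\Big\}.$$

The sets $\mathcal S(a)$ are nested and finite in number. They depend measurably on $a$, because $v$ is lower semicontinuous. Moreover $a\le\psi_a\le\sigma\|\cdot\|+\sigma D$. Thus Lemma 6 applies with $H=4\sigma D$.

Let $N\in\mathcal R_k$ and $z_N=(x,y)$. By Lemma 3, this point satisfies the hypothesis of Lemma 7 with $\theta=v(a-2\eta)$. Hence $a'(x)\le a(x)+4\eta$ for all the above $a'$. Also $\sigma\|x\|-3\sigma D\le a(x)$, since $x\in DB$. So $\psi_a(x)\le a(x)+5\eta$, and (7) follows from Lemmas 2 and 6.

Each cell costs two convex programs and $C^p$ evaluations, and $\#\mathcal P_k\le44^p\#\mathcal R_{k-1}$. For $\sigma D<\eta_k\le12LD$, the bounds (7) are dominated by a geometric progression with sum at most $C^p(1+L/\sigma)^{p/2}$. There are $O(\log(2+\sigma D/\varepsilon))$ other iterations. □

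REMARKS. (i) *Independent perturbations.* Take the Euclidean norm, and subtract $\langle c_i,x\rangle+Db_i$ from the $i$-th function, where the coordinates of all the $(c_i,b_i)$ are independent $N(0,\sigma^2)$ variables. Their mean vector is independent of the deviations from it, which can be absorbed in the $F_i$. The mean is distributed as a uniform point of a ball in $R^{p+1}$ of random radius $\sigma\chi_{p+3}/\sqrt{m+1}$.

A ball fills at least $1/(p+1)$ of its circumscribed cylinder, and $E\chi_{p+3}^{-p/2}\le1$. Since Algorithm 1 does not use $\sigma$, we obtain $E\,\#\mathcal R_k\le C^p(1+L\sqrt{m+1}/\sigma)^{p/2}$.

(ii) *Exact feasibility.* Take $t_0=+\infty$. If $v(a-2\eta_k)$ is finite, Lemma 3 provides a feasible point of at most this value. Let $R$ bound the oscillation of $\Phi_0$ on $\Omega$ for all $a\in\mathcal A_\sigma$. For fixed $c$, the function $b\mapsto v(a)+b$ is nonincreasing, with finite values in an interval of length $R$.

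Markov's inequality for its increments shows the following. If $\eta_k\le\varepsilon/4$, the probability that $(P_a)$ is feasible but $k$ iterations give no feasible $\varepsilon$-optimal point is at most $\eta_k(1+2R/\varepsilon)/(\sigma D)$. Each further iteration halves this bound.

## II. The Number of Oracle Calls

An *oracle call* at $(x,y)$ returns the values of all $F_i$ and $f_i$, a subgradient of each $F_i$, and a supergradient of each $f_i$. It also tells whether $(x,y)\in\Omega$, and gives a separating hyperplane if not.

As is usual in convex programming [12], we assume that a convex body $\Pi_0\supset\Omega$ is known, with $|\Omega|\ge\rho^n|\Pi_0|$ for some $\rho>0$, and that a known number $V$ bounds the oscillation of each $F_i$ on $\Omega$. Put

$$W=V+2LD+4\sigma D.$$

### II.1. OUTER APPROXIMATION

We use Grünbaum's theorem [6]: a hyperplane through the centroid of a convex body leaves at least $1/e$ of its volume on each side. The next lemma is a variant of rounding by shallow cuts [5].

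LEMMA 8. *Let $T\subset\Pi$ be convex bodies in $R^n$ with $|T|\ge\lambda^n|\Pi|$, where $\Pi$ is known. With $O(n\log(2/\lambda))$ separation calls for $T$, one can find a point of $T$ and a convex body $\Pi'\supset T$ with $|\Pi'|\le(4n^2)^n|T|$.*

*Proof.* Start with $\Pi'=\Pi$. Whenever a tested point is outside $T$, cut $\Pi'$ through that point. Test centroids until a point $z_0\in T$ is found.

Given $z_0,\dots,z_{j-1}\in T$ with $j\le n$, choose a nonzero linear form $l_j$ that is constant on them. Let $g$ be the centroid of $\Pi'$, and let $u$ be a maximizer or a minimizer of $l_j$ on $\Pi'$. For one of these choices, $z=g+(u-g)/2n$ has $|l_j(z-z_0)|$ at least $1/4n$ times the oscillation of $l_j$ on $\Pi'$. Test this $z$. If it belongs to $T$, call it $z_j$; otherwise cut and repeat.

The point $z$ is the centroid of $u+(1-1/2n)(\Pi'-u)$, a subset with at least half the volume of $\Pi'$. Each cut therefore removes at least the fraction $1/2e$, which bounds the number of calls.

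Finally, normalize $l_j(z_j-z_0)=1$. The map $(l_1,\dots,l_n)$ sends the simplex $[z_0,\dots,z_n]\subset T$ to a simplex of volume $1/n!$, and sends $\Pi'$ into a cube of side $4n$. □

For a cell $M$ of level $k$, let $\|\cdot\|_M$ be the norm with unit ball $A_M$, and define

$$g_M(z,t)=\max\Big\{\frac{\Psi_0^M(z)-t}{\eta_k},\ \max_{i\ge1}\frac{\Psi_i^M(z)}{\eta_k},\ \|x-x_M\|_M\Big\}.$$

For $M\in\mathcal R_k$ we have $g_M(z_M,t_k)\le2$. Put $T_M=\{z\in\Omega:g_M(z,t_k)\le3\}$. With each such cell we store an *enclosure*, that is, a convex body $\Pi_M\supset T_M$ with $|\Pi_M|\le(4n^2)^n|T_M|$.

To begin, apply Lemma 8 to $\Omega\subset\Pi_0$, obtaining a point $z_{M_0}$ and a body $\Pi_{M_0}$. If $\Phi_i(z_{M_0})>W$ for some $i\ge1$, the problem is infeasible. Otherwise take $\eta_0=6W$ and $t_0=\Phi_0(z_{M_0})+W$. By (3), $g_{M_0}(\cdot,t_0)\le2$ on $\Omega$, so $\Pi_{M_0}$ is an enclosure.

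For $N\in\mathcal P_k$ define

$$d(N)=\big(\tau_k-\min\{\mu^-(N),\mu^+(N)\}\big)/\eta_k.$$

LEMMA 9. *Given an enclosure for the father $M$ of $N\in\mathcal P_k$, one can estimate both programs* CP$(N,s)$*, and find an enclosure for $N$ if $N\in\mathcal R_k$, with $O\big(n\log(n(2+d(N)))\big)$ oracle calls.*

*Proof.* Let $\eta=\eta_k$. By (1) and (2), $\frac18A_M\subset A_N\subset4A_M$. On $x_N+\frac14A_M$, (3) holds for both cells, so $|\ell_i^M-\ell_i^N|\le2\eta$ there. Since this difference is affine,

$$|\ell_i^M(x)-\ell_i^N(x)|\le2\eta(1+4\|x-x_N\|_M)\quad\text{for all }x.$$

Together with $\|x_N-x_M\|_M\le\frac13$, this gives, for the same $z$ and $t$,

$$g_N\le10g_M+5,\qquad g_M\le17g_N+1.$$

In particular $g_N(\cdot,t_{k-1})\le35$ on $T_M$. Also $g_M(\cdot,t_{k-1})\le52$ on $S=\{z\in\Omega:g_N(z,t_{k-1})\le3\}$. By convexity,

$$S\subset\Pi:=z_M+50(\Pi_M-z_M),\qquad|\Pi|\le(200n^2)^n|T_M|.$$

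To estimate CP$(N,s)$, start with $\mu=\tau_k$ and the body $\Pi$. Call $z\in\Omega$ *acceptable* if $x\in N^+$, $\Psi_i^N(z)\le(s+1)\eta$ for $i\ge1$, and $\Psi_0^N(z)<\mu$. All acceptable points lie in $S$.

At each step call the oracle at the centroid $z$ of the current body. If $z$ is acceptable, record it as the witness and lower $\mu$ to $\Psi_0^N(z)$. In either case $z$ is now unacceptable, and we can cut through it while keeping all acceptable points. Stop when the volume is less than $(\lambda/200n^2)^n|\Pi|$, where

$$\lambda=\frac1{600+(\tau_k-\mu)/\eta}.$$

As $\mu$ is bounded below, this happens, after $O(n\log(n/\lambda))$ steps for the final $\lambda$.

Condition (E2) is clear. If a feasible point $z^*$ of CP$(N,s)$ had $\Psi_0^N(z^*)<\mu-\eta$, then convexity and the bound $g_N\le35$ on $T_M$ would make all of $z^*+\lambda(T_M-z^*)$ acceptable. This set has volume $\lambda^n|T_M|$, contrary to the stopping rule. So (E1) holds.

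If $N\in\mathcal R_k$, then $t_{k-1}-t_k\le d(N)\eta$, and thus $g_N(\cdot,t_k)\le35+d(N)$ on $T_M$. With $\lambda=1/(600+d(N))$ it follows that

$$z_N+\lambda(T_M-z_N)\subset T_N\subset S\subset\Pi.$$

Apply Lemma 8. □

Without a constraint qualification, $d(N)$ may be as large as a multiple of $W/\eta_k$. The next lemma shows that large values are rare.

LEMMA 10. *For $s\ge6$,*

$$E\,\#\{N\in\mathcal P_k:d(N)>s\}\le C^p(1+L/\sigma)^{p/2}\,\frac{W}{s\sigma D}.$$

*Proof.* Let $\eta=\eta_k$. Such a cell has a witness $z$ with $x\in N^+$, $\Phi_i(z)\le2\eta$ for $i\ge1$, and $\Phi_0(z)<t_{k-1}-s\eta/2$. All values of $\Phi_0$ on $\Omega$, and all the $t_j$, lie in an interval $I$ of length $2W$ that does not depend on $a$. We may therefore assume $s\eta\le4W$, which forces $k\ge2$.

The interval $I$ contains at most $8W/(s\eta)$ multiples of $s\eta/2$. By Lemma 3, one of them, $\theta$, satisfies

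$$\Phi_0(z)\le\theta\le t_{k-1}\le v(a-4\eta).$$

Let $\mathcal A^\theta=\{a'\in\mathcal A_\sigma:v(a'-4\eta)\ge\theta\}$, and let $\psi^\theta$ be the supremum of its members. Then $a\in\mathcal A^\theta$, and Lemma 7 gives $\psi^\theta(x)\le a(x)+6\eta$. Apply Lemma 6 to each nonempty $\mathcal A^\theta$, with the single function $\psi^\theta$ and $H=0$, and sum over $\theta$. □

THEOREM 2. *Under the assumptions of this part, Algorithm 1 with the above outer approximation solves $(P_a)$ for every $a\in\mathcal A_\sigma$. Its expected number of oracle calls is at most*

$$Cn\log\frac2\rho+C^p\Big(1+\frac L\sigma\Big)^{p/2}\,n\,\log\frac{nW}{\sigma D}\,\log\Big(2+\frac W\varepsilon\Big).$$

*Proof.* The first term pays for the initialization. Put $s_0=2W/(\sigma D)\ge8$. For $d\ge0$,

$$\log_2(2+d)\le\log_2(2+s_0)+\#\{j\ge0:d>2^js_0\}.$$

By (7) and Lemmas 2, 9 and 10, one iteration therefore costs on average at most $C^p(1+L/\sigma)^{p/2}n\log(ns_0)$ calls, including the evaluations of $h$. There are $O(\log(2+W/\varepsilon))$ iterations. □

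### II.2. LOWER BOUNDS

THEOREM 3. *Take the Euclidean norm, $L\ge2^{16}\sigma$ and $\varepsilon\le\sigma D/256$, and put*

$$N_*=\frac18\Big(\frac{L}{2^{16}\sigma}\Big)^{p/2}\log_2\frac{\sigma D}{\varepsilon}.$$

*For every $p,q$ there is an instance with $m=0$, $V=2LD$, $\rho=1$, together with an oracle, on which every deterministic algorithm that is correct for all such instances and oracles makes at least $(q+1)N_*/2$ calls, for every $a\in\mathcal A_\sigma$. This holds even if $f_0$ and $\Omega$ are known.*

*For $q=0$, at least $N_*$ calls are needed even if a call may instead return the minimum and a minimizer of $F_0+\chi$ on $\Omega$, for any closed convex function $\chi$.*

*Proof.* Rescale so that $D=1$. Let $e_1,\dots,e_q$ be the unit vectors of $R^q$ and $e_0=-\sum_{j\ge1}e_j$. Put $Q(x)=(L/2+\sigma)\|x\|^2$ and

$$\Omega=B\times\{y:\max_j\langle e_j,y\rangle\le L\},\qquad F_0(x,y)=\max_{0\le j\le q}\{Q(x)+\langle e_j,y\rangle\}.$$

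Let $f_0=-L\|x\|^2/2$ on $B$ and $f_0=L/2-L\|x\|$ elsewhere. The oracle returns the gradient of the first maximal piece of $F_0$. With $x^*=c/2\sigma$, we have on $\Omega$

$$\Phi_0(z)=v(a)+\sigma\|x-x^*\|^2+\max_j\langle e_j,y\rangle.$$

Consider the radii $r=\frac14,\frac18,\dots$ with $\sigma r^2\ge4\varepsilon$. There are at least $\frac18\log_2(\sigma/\varepsilon)$ of them. Fix a unit vector $u$. For each $r$, put $\delta=8r\sqrt{\sigma/L}\le r/32$, and choose at least $(r/32\delta)^p$ points $\xi$ within $r/8$ of $x^*+ru$, at mutual distances at least $4\delta$. The open balls of radius $2\delta$ about these points lie in $B$, at distance between $3r/4$ and $5r/4$ from $x^*$. Over all $r$ they are disjoint, and number at least $N_*$.

Suppose that fewer than $(q+1)/2$ calls have $x$ in one of these balls. Let $J$ be the set of indices not returned by those calls, so $\#J>(q+1)/2$. Define

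$$\gamma(x)=8\sigma r^2\big(1-\|x-\xi\|^2/\delta^2\big)_+^2.$$

This function is $C^1$, with second directional derivatives at most $64\sigma r^2/\delta^2=L$. So $Q-\gamma$ is convex. Subtract $\gamma$ from the pieces of $F_0$ with $j\in J$. The result is convex, has oscillation at most $2L$ on $\Omega$, and gives the same answers to all calls made.

Choose $y$ with $\langle e_j,y\rangle=8\sigma r^2\big(1_J(j)-\#J/(q+1)\big)$ for all $j$. Then $(\xi,y)\in\Omega$, and the new objective there is at most

$$v(a)+\sigma(5r/4)^2-4\sigma r^2<v(a)-\varepsilon.$$

The output of the algorithm satisfies $\|x-x^*\|\le r/2$, where the objective is unchanged and at least $v(a)$. It is thus wrong for the new instance. This proves the first assertion.

For $q=0$, locate a call of the second kind at its minimizer. If the minimizer is outside the ball, strong convexity shows that $F_0+\chi$ exceeds its minimum by at least $L\delta^2/2>\max\gamma$ on the support of $\gamma$. The answer is then unchanged by the modification. So every ball must contain a call. □

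REMARKS. (i) In the range of Theorem 3, Theorem 1 is optimal up to a factor $C^p$. If also $\varepsilon\le\sigma^2D/L$, Theorem 2 is optimal on this class up to a factor $C^p\log(nL/\sigma)$.

(ii) It is not enough to perturb the objective and the right-hand sides. Take $q=0$, $\Omega=B$, and the constraint $L\|x\|^2/2+f_0(x)\le b$, with $f_0$ as above. Its left side vanishes on $B$. For $-2\varepsilon\le b<-\varepsilon$, the only correct answer is "infeasible". Subtracting a function like $\gamma$, of height $2\varepsilon$ and radius $4\sqrt{\varepsilon/L}$, makes the problem feasible, so the number of calls must be of order at least $\varepsilon^{-p/2}$. For fixed $p,L,\sigma$, the expected cost is thus of order at least $\varepsilon^{1-p/2}$.

## Conclusion

For reverse convex programs with separated nonconvex variables, a random affine perturbation replaces the factor $(LD/\varepsilon)^{p/2}$ in the number of convex programs by $(L/\sigma)^{p/2}\log(\sigma D/\varepsilon)$, and for small $\sigma/L$ and $\varepsilon$ this is the true order. In the number of oracle calls, the accuracy and the number of convex variables then enter almost as they do in convex programming.

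The results concern the perturbed problem, and do not cover nonconvex equality constraints. The constants are large, and the work of forming nets and centroids has not been counted. It remains open whether the factor $\log(nW/\sigma D)$ in Theorem 2 can be removed.
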